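\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\title{Conditional correlations in a convex body require exponentially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Vol{\mathrm{Vol}}
\def\Cov{\mathrm{Cov}}
\def\cor{\mathrm{cor}}
\def\Ent{\mathrm{Ent}}
\def\proof{\noindent\emph{Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random points from a convex body in $\RR^d$ are needed to decide whether two coordinates are correlated, given all the others. For Gaussian vectors the answer is of order $d$. For convex bodies we prove that $n\geq d$ points cannot separate exact conditional independence from a conditional correlation as large as $n^{-C/d}$. With $e^{o(d)}$ points, even a correlation tending to $1$ is therefore undetectable. For bodies within a large constant factor of the Euclidean ball, we show that the number of points needed to detect a correlation $\epsilon\leq 1/2$ is $(1/\epsilon)^{\Theta(d)}$. The same construction shows that estimating the entropy of a log-concave density to within any fixed additive error takes $e^{\Omega(d)}$ samples.
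\end{abstract}

\section{Introduction}

A basic task in the study of graphical models is to decide whether two variables interact directly or only through the remaining ones. For a Gaussian vector in $\RR^d$ this can be read from one entry of the inverse covariance matrix. Eldan \cite{E1} proved that the task requires a number of samples proportional to $d$, even if one only has to tell zero conditional correlation from full conditional correlation.

By \cite{ALPT}, $O(d)$ samples approximate the whole covariance matrix, and hence its inverse, for \emph{every} log-concave measure. For a general log-concave measure, however, the inverse covariance matrix removes only the linear effect of the other variables, and does not describe the conditional correlation. One may still hope that convexity keeps this single number accessible. We show that it does not: the sample size jumps from linear to exponential.

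We first fix some notation. The letters $c,C$ denote positive universal constants, whose values may change from line to line, and $B_d$ is the Euclidean unit ball. Write a point of $\RR^d$ as $x=(u,z)$ with $u\in\RR^2$ and $z\in\RR^{d-2}$. For a planar convex body $S$, let $\cor(S)$ be the correlation coefficient of the two coordinates of a uniform point in $S$. If $(U,Z)$ is uniform in a convex body $K\subset\RR^d$, then given $Z=z$ the vector $U$ is uniform in the section $K_z=\{u:(u,z)\in K\}$. Define
$$
\rho(K)=\EE\,\cor(K_Z).
$$
For an ellipsoid $A^{1/2}B_d$ all sections are homothetic, and $\rho$ is the partial correlation
$$
-\frac{(A^{-1})_{1,2}}{\sqrt{(A^{-1})_{1,1}(A^{-1})_{2,2}}},
$$
which is the normalized form of the quantity in \cite{E1}. There the conditioning is on $Z=0$. We condition on a typical value instead, because the central section of a convex body can often be changed by removing a negligible part of its volume.

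Let $\mathcal K_R$ be the class of convex bodies with $B_d\subset K\subset RB_d$. For a random convex body $K$, let $\mathcal L_n(K)$ be the law on $(\RR^d)^n$ obtained by drawing $K$ once and then drawing $n$ independent uniform points from it. Our main result is the following.

\begin{theorem}\label{main}
There is a universal constant $C_0$ such that, for all $n\geq d\geq C_0$, there exist random origin-symmetric convex bodies $K,L\subset\RR^d$ with
$$
d_{TV}\big(\mathcal L_n(K),\mathcal L_n(L)\big)\leq \frac1n
$$
which almost surely have the following properties.
\begin{itemize}
\item[(i)] Every section $K_z$ of positive area is a square with sides parallel to the axes. Thus $U_1,U_2$ are independent given $Z$, and $\rho(K)=0$.
\item[(ii)] $\rho(L)\geq n^{-C_0/d}$.
\item[(iii)] $K,L\in\mathcal K_R$, where $R=17+4\sqrt{d/\log n}$.
\end{itemize}
\end{theorem}

Consequently, a test of conditional independence that has level $\alpha$ on all convex bodies has power at most $\alpha+1/n$ against some body with $\rho\geq n^{-C_0/d}$. For $n=e^{o(d)}$ this correlation tends to $1$. For $n$ polynomial in $d$ it is $1-O(d^{-1}\log d)$.

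In the other direction, we have:

\begin{theorem}\label{upper}
Let $0<\epsilon<1$, $R\geq1$ and $n\geq (CR/\epsilon^2)^{d+1}$. There is a function $F:(\RR^d)^n\to\RR$ such that, for every $K\in\mathcal K_R$ and independent uniform points $X_1,\dots,X_n$ in $K$,
$$
\PP\big(|F(X_1,\dots,X_n)-\rho(K)|\leq\epsilon\big)>0.9 .
$$
The same holds for the class of all convex bodies if $n\geq(Cd/\epsilon^2)^{d+1}$.
\end{theorem}

Let $N(d,R,\epsilon)$ be the least number of points with which a test can tell the bodies in $\mathcal K_R$ whose first two coordinates are conditionally independent from those with $\rho\geq\epsilon$, being correct on each such body with probability greater than $0.9$.

\begin{corollary}\label{tight}
For $d,R\geq C$ and $0<\epsilon\leq1/2$,
$$
(1/\epsilon)^{cd}\leq N(d,R,\epsilon)\leq (CR/\epsilon^2)^{d+1}.
$$
In particular, for fixed $R$, the order of $\log N(d,R,\epsilon)$ is exactly $d\log(1/\epsilon)$.
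\end{corollary}

The lower bound is Theorem \ref{main} with $n=\lfloor\epsilon^{-d/C_0}\rfloor$, for which $d/\log n\leq C$. The upper bound is Theorem \ref{upper} with accuracy $\epsilon/3$. For arbitrary convex bodies, the two theorems determine the order of the exponent when $\epsilon\leq1/d$. At fixed $\epsilon$ they leave a factor $\log d$ in it.

The construction also applies to the entropy $\Ent(f)=-\int f\log f$.

\begin{theorem}\label{entropy}
Let $n\geq d\geq C$. No function of $n$ independent samples approximates the entropy of every log-concave density on $\RR^d$, with probability greater than $0.9$, to within an additive error of
$$
\frac{d}{2000\log n}\; n^{-80/d}.
$$
In particular, any fixed additive error requires $e^{\Omega(d)}$ samples.
\end{theorem}

Here is the idea behind Theorem \ref{main}. Both bodies are built from one random convex function, the maximum of a Poisson family of affine functions. In $K$, a typical section is a small square whose position along the diagonal $u_1=u_2$ varies erratically with $z$. No two samples are close enough to be affected by the same affine pieces, so the data reveal only the superposition of these squares, which is long and thin. In $L$, the sections themselves are long and thin. The elementary identity (\ref{identity}) below makes the two superpositions agree.

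The closest earlier work is Eldan's proof \cite{E2} that the volume of a convex body cannot be estimated from $e^{d^c}$ random points. It implies the same bound for the entropy. From that paper we take the idea of cutting a body along a Poisson process and matching the probabilities that a given point survives. Random polytopes of a similar kind go back to Nazarov \cite{N}. Our random convex function is, up to a quadratic term, Smith's storm process \cite{Sm}, an instance of de Haan's representation of max-stable processes \cite{dH}.

For learning the \emph{entire} body, a lower bound of $e^{c\sqrt d}$ appears in \cite{GR} and one of $e^{cd}$ in \cite{KDR}; see \cite{DKS} for upper bounds. Such lower bounds do not imply that a given functional is hard to estimate. Hardness of conditional independence testing is known for unrestricted distributions \cite{SP}, under smoothness assumptions \cite{NBW}, and for discrete distributions \cite{CDKS}. Those constructions impose no convexity, and we know of no published bound beyond that of \cite{E1} for log-concave measures. Our result may be contrasted with recent positive ones: under a strongly log-concave design, a Lipschitz regression function can be learned to any fixed accuracy from polynomially many samples \cite{B,BK}.

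\section{Proof of the lower bounds}

Throughout this section $n\geq d$, and $d$ exceeds a sufficiently large universal constant. Put
$$
k=d-2,\qquad H=80\,n^{80/d}\log n,\qquad t=\frac{6H}{k},\qquad \eta=n^{-6}.
$$
Then $k\geq d/2$, $t\leq H$ and $36H^2\leq n$.

\medskip\noindent\emph{The construction.}
Let $\gamma$ be the standard Gaussian measure on $\RR^k$. Let $\Pi$ be a Poisson process on $\RR\times\RR^k$ with intensity $\nu(dg,da)=e^{-g}\,dg\,\gamma(da)$, and set
$$
M(z)=\sup_{(g,a)\in\Pi}\big(g+\langle a,z\rangle\big).
$$
By Gaussian concentration, for $r\geq0$ and $s\in\RR$,
\begin{equation}\label{supM}
\PP\Big(\sup_{|z|\leq r}M(z)>s\Big)\leq\nu\{g+r|a|>s\}=e^{-s}\int e^{r|a|}d\gamma\leq e^{-s+r\sqrt k+r^2/2}.
\end{equation}
Hence $M$ is almost surely a finite convex function. We have $M(z)\leq s$ exactly when $\Pi$ has no point in
$$
A(z,s)=\{(g,a):g+\langle a,z\rangle>s\},\qquad\mbox{and}\qquad \nu(A(z,s))=e^{|z|^2/2-s}.
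$$
For $A=A(z,s)$ and $A'=A(z',s')$, bounding a minimum by a geometric mean gives
\begin{equation}\label{overlap}
\nu(A\cap A')=\int\min\big(e^{\langle a,z\rangle-s},e^{\langle a,z'\rangle-s'}\big)d\gamma(a)\leq\sqrt{\nu(A)\nu(A')}\;e^{-|z-z'|^2/8}.
\end{equation}

For $u\in\RR^2$ write $v=(u_1+u_2)/2$ and $w=(u_1-u_2)/2$, so that $\|u\|_\infty=|v|+|w|$. Consider the two convex functions
$$
\varphi_0(u)=\max(u_1,u_2)=v+|w|,\qquad \varphi_1(u)=\log\cosh v+|w|.
$$
Both are at most $\|u\|_\infty$, and both satisfy
\begin{equation}\label{identity}
e^{\varphi(u)}+e^{\varphi(-u)}=2e^{|w|}\cosh v .
\end{equation}
Let $Q=[-3H,3H]^2\times2\sqrt H B_k$. For $\varphi\in\{\varphi_0,\varphi_1\}$ and $h\in\RR$, define
$$
K_\varphi(h)=\big\{(u,z)\in Q:\ M(z)+\varphi(u)\leq h,\ \ M(-z)+\varphi(-u)\leq h\big\}.
$$
This set is compact, convex and origin-symmetric. The bodies of Theorem \ref{main} will be $K_{\varphi_0}(H)$ and $K_{\varphi_1}(H)$, conditioned on a likely event and rescaled.

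A point $x=(u,z)\in Q$ lies in $K_\varphi(h)$ exactly when $\Pi$ misses $A_x=A_x^+\cup A_x^-$, where $A_x^\pm=A(\pm z,h-\varphi(\pm u))$. By (\ref{identity}), the quantity
$$
\lambda_h(x):=\nu(A_x^+)+\nu(A_x^-)=2\exp\big(\varphi_1(u)+|z|^2/2-h\big)
$$
is the same for both choices of $\varphi$. Note that it is jointly convex in $(x,h)$. Set
$$
J(h)=\int_Qe^{-\lambda_h(x)}dx,\qquad q_h=\frac{e^{-\lambda_h}\mathbf 1_Q}{J(h)},\qquad G_h=\{x\in Q:\lambda_h(x)\leq2n\}.
$$
We will show that samples from either body look like independent samples from the log-concave density $q_H$.

Let $h\geq H$. On $[-1,1]^2\times\sqrt HB_k$ we have $\lambda_h\leq2e^{1-H/2}\leq1$. Therefore
\begin{equation}\label{Jlower}
J(h)\geq\Vol(\sqrt HB_k),\qquad \Vol(Q)=36H^2\,2^k\,\Vol(\sqrt HB_k)\leq n2^nJ(h),
\end{equation}
and in particular
\begin{equation}\label{good}
q_h(G_h)\geq1-n2^ne^{-2n}\geq1-\eta .
\end{equation}

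\medskip\noindent\emph{Comparison with independent samples.}
The main estimate says that forcing $n$ points into the body barely increases its expected volume.

\begin{lemma}\label{condvol}
Let $h\geq H$, $\varphi\in\{\varphi_0,\varphi_1\}$ and $T=K_\varphi(h)$. For $0\leq j\leq n$ and any $x_1,\dots,x_j\in G_h$,
$$
\EE\big[\Vol(T)\mid x_1,\dots,x_j\in T\big]\leq(1+\eta)J(h).
$$
\end{lemma}

\proof
A Poisson process is independent on disjoint sets, so for $x\in Q$,
$$
p(x):=\PP(x\in T\mid x_1,\dots,x_j\in T)=\exp\Big(-\nu\Big(A_x\setminus\bigcup_{i\leq j}A_{x_i}\Big)\Big).
$$
We must bound $\int_Qp$. Write $x_i=(u^{(i)},z_i)$ and $r^2=80\log n$. Call $x=(u,z)\in Q$ \emph{near} if $z$ is within distance $r$ of one of the points $0,\pm z_1,\dots,\pm z_j$. Since $r^2/H=n^{-80/d}$, it follows from (\ref{Jlower}) that the near points have total volume at most
$$
(2n+1)\cdot36H^2\cdot n^{-40k/d}J(h)\leq3n^{-18}J(h).
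$$

Now suppose that $x$ is not near, and write $\lambda=\lambda_h(x)$. We apply (\ref{overlap}) to the pair $A_x^+,A_x^-$ and to the $4j$ pairs $A_x^\pm,A_{x_i}^\pm$. In every case the exponential factor is at most $e^{-r^2/8}=n^{-10}$. Using $\sqrt{2n\lambda}\leq n+\lambda/2$, we obtain
$$
\nu\Big(A_x\setminus\bigcup_{i\leq j}A_{x_i}\Big)\geq\lambda-n^{-10}\big(\lambda+4n\sqrt{2n\lambda}\big)\geq\lambda-4n^{-8}(1+\lambda).
$$
Thus $p(x)\leq e^{-\lambda}\exp(12n^{-7})$ if $\lambda\leq2n$, and $p(x)\leq e^{-1.9n}$ otherwise. Adding the three contributions and using (\ref{Jlower}) again,
$$
\int_Qp\leq\Big(3n^{-18}+\exp(12n^{-7})+n2^ne^{-1.9n}\Big)J(h)\leq(1+\eta)J(h).
$$
\qed

In the next lemma the samples may be defined arbitrarily on the event $\Vol(T)=0$.

\begin{lemma}\label{compare}
With $T$ as in Lemma \ref{condvol},
\begin{equation}\label{tv}
d_{TV}\big(\mathcal L_n(T),q_h^{\otimes n}\big)\leq2n^{-5}
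\end{equation}
and
\begin{equation}\label{conc}
\PP\left(\left|\frac{\Vol(T)}{J(h)}-1\right|>\frac1n\right)\leq2n^{-2}.
\end{equation}
\end{lemma}

\proof
Write $J=J(h)$. Take $x_1,\dots,x_n\in G_h$ in the interior of $Q$, and let $\Omega$ be the event that they all lie in $T$. Then
$$
\PP(\Omega)=\exp\Big(-\nu\Big(\bigcup_iA_{x_i}\Big)\Big)\geq\prod_ie^{-\lambda_h(x_i)}.
$$
The law of $M(z)$ has no atoms. So on $\Omega$ the point $x_1$ is almost surely interior to $T$, and $\Vol(T)>0$. By Jensen's inequality and Lemma \ref{condvol}, the density of $\mathcal L_n(T)$ at $(x_1,\dots,x_n)$ is at least
$$
\PP(\Omega)\,\EE\big[\Vol(T)^{-n}\mid\Omega\big]\geq\frac{\PP(\Omega)}{\EE[\Vol(T)\mid\Omega]^n}\geq(1+\eta)^{-n}\prod_iq_h(x_i).
$$
By (\ref{good}), the total variation distance is at most $1-(1+\eta)^{-n}(1-\eta)^n\leq2n\eta$. This is (\ref{tv}).

Next, let $Y=\Vol(T\cap G_h)$. By (\ref{good}) and the case $j=0$ of Lemma \ref{condvol},
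$$
(1-\eta)J\leq\EE Y\leq\EE\Vol(T)\leq(1+\eta)J .
$$
The case $j=1$ gives
$$
\EE Y^2\leq\int_{G_h}\PP(x\in T)\,\EE[\Vol(T)\mid x\in T]\,dx\leq(1+\eta)J\,\EE Y.
$$
Hence $\EE(Y-J)^2\leq J^2-(1-\eta)J\,\EE Y\leq2\eta J^2$, and so
$$
\EE|\Vol(T)-J|\leq(\sqrt{2\eta}+2\eta)J\leq2n^{-3}J.
$$
Markov's inequality yields (\ref{conc}).
\qed

\noindent\emph{The correlation in the second body.}
We need two deterministic facts. The first will show that typical sections are small, and the second that small sections are strongly correlated.

\begin{lemma}\label{growth}
$J(H+t)\geq4J(H)$.
\end{lemma}

\proof
Every $(u,z)\in G_H$ has $|z|^2\leq3H$, since otherwise $\lambda_H\geq2e^{H/2}>2n$. Put $z'=\sqrt{1+4/k}\;z$. Then $|z'|^2\leq4H$ and $|z'|^2/2\leq|z|^2/2+t$. So $(u,z')\in Q$ and $\lambda_{H+t}(u,z')\leq\lambda_H(u,z)$. Changing variables and using (\ref{good}),
$$
J(H+t)\geq(1+4/k)^{k/2}(1-\eta)J(H)\geq4J(H).
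$$
\qed

\begin{lemma}\label{planar}
For $D>0$, the set $S_D=\{u:\varphi_1(u)\leq D\}$ satisfies
$$
\cor(S_D)\geq(1+32D)^{-2}.
$$
\end{lemma}

\proof
Write $\ell=\log\cosh$. The set $S_D$ is invariant under $v\mapsto-v$ and under $w\mapsto-w$, so for a uniform point in it,
$$
\cor(S_D)=\frac{\EE(v^2-w^2)}{\EE(v^2+w^2)}.
$$

Suppose first that $D\leq1/2$. Given $v$, the variable $w$ is uniform on a symmetric subinterval of $[-D,D]$, so $\EE w^2\leq D^2/3$. The density of $v$ is proportional to $D-\ell(v)$ on $[-b,b]$, where $\ell(b)=D$. Since $\ell(b)\leq b^2/2$, we have $b^2\geq2D$. By concavity, the ratio of this density to the triangular density on $[-b,b]$ is nondecreasing in $|v|$. Hence $\EE v^2\geq b^2/6\geq D/3$, and
$$
\cor(S_D)\geq\frac{1-D}{1+D}\geq(1+2D)^{-2}.
$$

Now let $D\geq1/2$, and let $S^+$ be the part of $S_D$ in the quadrant $v,w\geq0$. Since $\ell$ is $1$-Lipschitz, exchanging $v$ and $w$ maps $S^+\cap\{w>v\}$ into $S^+\cap\{w<v\leq D\}$. The integral of $v^2-w^2$ over $S^+\cap\{v\leq D\}$ is therefore nonnegative. On the rest of $S^+$ the integrand is positive.

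For $v\geq1/2$ we have $\ell(v)\leq v-\log2+e^{-1}\leq v-1/4$. So $S^+$ contains the rectangle $[D,D+\frac18]\times[0,\frac18]$, and
$$
\int_{S^+}(v^2-w^2)\,dv\,dw\geq\frac1{64}\Big(D^2-\frac1{64}\Big)\geq\frac{D^2}{70}.
$$
Since $\ell(v)\geq v-\log2$, the set $S^+$ lies in the triangle $v+w\leq3D$. Thus $\int_{S^+}(v^2+w^2)\leq(3D)^4/6$, which gives $\cor(S_D)\geq1/(945D^2)\geq(32D)^{-2}$.
\qed

\noindent\emph{Proof of Theorem \ref{main}.}
Let $r_0=\min\big(\sqrt H/4,\ H/(16\sqrt k)\big)$. Let $\mathcal E$ be the event on which all of the following hold:
\begin{itemize}
\item[(a)] $|\Vol(K_\varphi(h))/J(h)-1|\leq1/n$ for $(\varphi,h)=(\varphi_0,H)$, $(\varphi_1,H)$ and $(\varphi_1,H+t)$;
\item[(b)] $M(0)\geq-H$;
\item[(c)] $M\leq H/2$ on $r_0B_k$.
\end{itemize}
By (\ref{conc}), condition (a) fails with probability at most $6n^{-2}$. Condition (b) fails with probability $\exp(-e^H)$. By (\ref{supM}), condition (c) fails with probability at most $e^{-H/4}\leq n^{-20}$. Hence $\PP(\mathcal E^c)\leq7n^{-2}$.

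Let $K$ and $L$ be $K_{\varphi_0}(H)$ and $K_{\varphi_1}(H)$, conditioned on $\mathcal E$. Conditioning moves a law by at most $\PP(\mathcal E^c)$ in total variation, so (\ref{tv}) gives
\begin{equation}\label{final}
d_{TV}\big(\mathcal L_n(K),q_H^{\otimes n}\big)\leq\frac1{2n},\qquad d_{TV}\big(\mathcal L_n(L),q_H^{\otimes n}\big)\leq\frac1{2n}.
\end{equation}
This proves the required bound on the total variation distance.

For $|z|\leq2\sqrt H$ we have $K_z=I\times I$, where
$$
I=[M(-z)-H,\ H-M(z)]\cap[-3H,3H],
$$
and the other sections are empty. This proves (i).

To prove (ii), fix an outcome in $\mathcal E$ and put
$$
D(z)=H-\max(M(z),M(-z)),\qquad V(h)=\Vol(K_{\varphi_1}(h)).
$$
By convexity and (b), $D(z)\leq H-M(0)\leq2H$. Since $\varphi_1(u)\geq\|u\|_\infty-\log2$, the constraint $\|u\|_\infty\leq3H$ is inactive. As $\varphi_1$ is even, every section of $L$ of positive area is therefore $L_z=S_{D(z)}$.

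The set $\{(x,h):x\in K_{\varphi_1}(h)\}$ is convex, so $V$ is log-concave by the Brunn--Minkowski inequality. By (a) and Lemma \ref{growth}, $V(H+t)\geq3V(H)$. Hence $V(H-s)\leq e^{-s/t}V(H)$ for all $s\geq0$. For $(U,Z)$ uniform in $L$ it follows that
$$
\EE\big[D(Z)-\varphi_1(U)\big]=\int_0^\infty\frac{V(H-s)}{V(H)}\,ds\leq t .
$$
On the other hand, $\varphi_1$ is convex and vanishes at $0$, so $\theta S_D\subset S_{\theta D}$ for $0\leq\theta\leq1$. This means that $\PP(\varphi_1(U)\leq\theta D(Z)\mid Z)\geq\theta^2$, and integrating over $\theta$ gives
$$
\EE\big[D(Z)-\varphi_1(U)\mid Z\big]\geq D(Z)/3 .
$$
We conclude that $\EE D(Z)\leq3t$. By Lemma \ref{planar} and Jensen's inequality,
$$
\rho(L)\geq(1+96t)^{-2}.
$$
With $y=(\log n)/d$ we have
\begin{equation}\label{tbound}
t\leq12H/d=960\,ye^{80y}.
\end{equation}
Therefore $1+96t\leq e^{80y}(1+10^5y)\leq e^{Cy}=n^{C/d}$, which proves (ii).

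Finally, by (c) both bodies contain $[-H/2,H/2]^2\times r_0B_k$, and both lie in $Q$. Apply the map $(u,z)\mapsto(2u/H,z/r_0)$, which affects neither (i), nor (ii), nor the total variation distance. The images contain $B_d$ and lie in the ball of radius
$$
6\sqrt2+\max\big(8,32\sqrt{k/H}\big)\leq17+4\sqrt{d/\log n}.
$$
This proves (iii).
\qed

\noindent\emph{Proof of Theorem \ref{entropy}.}
We compare $q_H$ with the uniform density on $K$, taken before the rescaling. Both are log-concave. Since $\partial_h\lambda_h=-\lambda_h$,
$$
\Ent(q_H)=\log J(H)+\int\lambda_H\,q_H=\log J(H)+\frac{J'(H)}{J(H)}.
$$
By Pr\'ekopa's theorem $J$ is log-concave, so Lemma \ref{growth} gives $J'(H)/J(H)\geq(\log4)/t$. By (a), the uniform density on $K$ has entropy $\log\Vol(K)\leq\log J(H)+1/n$. As $t\leq\sqrt n$, we get, for every outcome,
$$
\Ent(q_H)-\log\Vol(K)\geq1/t.
$$
By (\ref{tbound}), the error in the statement is less than $1/(2t)$. If a function $F$ achieved it, the event $\{F>\Ent(q_H)-1/(2t)\}$ would have probability at least $0.9$ under $q_H^{\otimes n}$ and at most $0.1$ under $\mathcal L_n(K)$. This contradicts (\ref{final}).
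\qed

\section{Proof of the upper bound}

For convex bodies $K,K'$, write $d_{TV}(K,K')$ for the distance between their uniform measures. It equals $1-\Vol(K\cap K')/\max(\Vol K,\Vol K')$.

\begin{lemma}\label{lip}
For convex bodies $K,K'\subset\RR^d$,
$$
|\rho(K)-\rho(K')|\leq C\,d_{TV}(K,K').
$$
\end{lemma}

\proof
First let $S,S'$ be planar convex bodies with $\tau=d_{TV}(S,S')\leq1/2$. We claim that
\begin{equation}\label{covs}
(1-C\tau)\Cov(S)\preceq\Cov(S')\preceq(1+C\tau)\Cov(S).
\end{equation}
The claim is affinely invariant, so by John's theorem we may assume $B_2\subset S\subset2B_2$. Then $S\cap S'$ has area at least $\pi/2$ and diameter at most $4$, so it contains a disc of radius $c$. The convex set $S'$ contains this disc and has area at most $8\pi$, hence $S'\subset CB_2$. The first and second moments of $S$ and $S'$ therefore differ by at most $C\tau$. Since $\Cov(S)\succeq c\,\mathrm{Id}$, we obtain (\ref{covs}).

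It follows that $|\cor(S)-\cor(S')|\leq C\tau$ for small $\tau$. After enlarging $C$, this holds for all $\tau$.

Now let $(U,Z)$ be uniform in $K$, and replace $K'_z$ by $B_2$ whenever it has zero area. The $z$-marginals of $K$ and $K'$ are within distance $d_{TV}(K,K')$, so the triangle inequality gives $\EE\,d_{TV}(K_Z,K'_Z)\leq2d_{TV}(K,K')$. Thus
$$
|\rho(K)-\rho(K')|\leq\EE|\cor(K_Z)-\cor(K'_Z)|+2d_{TV}(K,K')\leq C\,d_{TV}(K,K').
$$
\qed

\noindent\emph{Proof of Theorem \ref{upper}.}
We use the classical density estimator that truncates the empirical characteristic function. Let $K\in\mathcal K_R$ and $f_K=\mathbf 1_K/\Vol(K)$, with Fourier transform $\widehat{f_K}(\xi)=\EE e^{-2\pi i\langle\xi,X_1\rangle}$.

Let $\mathbf n$ be the outer unit normal of $K$. By Cauchy's projection formula,
$$
\Vol(K\setminus(K+y))\leq\int_{\partial K}\langle y,\mathbf n\rangle_+ .
$$
Since $B_d\subset K$, the surface area of $K$ is at most $d\,\Vol(K)$. Take $y=\Gamma/s$, where $\Gamma$ is a standard Gaussian vector and $s>0$. By Plancherel's theorem,
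$$
\int2\big(1-e^{-2\pi^2|\xi|^2/s^2}\big)|\widehat{f_K}(\xi)|^2d\xi=\EE\|f_K-f_K(\cdot-\Gamma/s)\|_2^2\leq\frac{d}{s\,\Vol(K)}.
$$
Fix $0<\delta<1$ and put $s=d/\delta$. Then $\int_{|\xi|>s}|\widehat{f_K}|^2\leq\delta/\Vol(K)$.

Let $g$ be the function whose Fourier transform is $\frac1n\sum_je^{-2\pi i\langle\xi,X_j\rangle}$ for $|\xi|\leq s$, and zero elsewhere. At each $\xi$ this average has mean $\widehat{f_K}(\xi)$ and variance at most $1/n$. Using $K\subset RB_d$ and $\Vol(B_d)^2\leq(2\pi e/d)^d$, we get
$$
\Vol(K)\,\EE\|g-f_K\|_2^2\leq\delta+\frac{\Vol(K)\Vol(sB_d)}{n}\leq\delta+\frac{(18R/\delta)^d}{n}.
$$
This is at most $2\delta$ when $n\geq(18R/\delta)^{d+1}$.

The class $\mathcal K_R$ is compact, so we may choose, measurably, a body $K'\in\mathcal K_R$ minimizing $\|g-f_{K'}\|_2$. Then $\|f_K-f_{K'}\|_2\leq2\|g-f_K\|_2$. By Markov's inequality, with probability at least $0.95$,
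$$
d_{TV}(K,K')=\int_K(f_K-f_{K'})_+\leq\sqrt{\Vol(K)}\,\|f_K-f_{K'}\|_2\leq\sqrt{160\,\delta}.
$$
Take $\delta=c\epsilon^2$ and $F=\rho(K')$. The first assertion now follows from Lemma \ref{lip}.

For an arbitrary convex body $K$, with barycenter $m$ and covariance matrix $\Sigma$, we use two known facts. By \cite[Theorem 4.1]{KLS},
\begin{equation}\label{kls}
B_d\subset\Sigma^{-1/2}(K-m)\subset(d+1)B_d .
\end{equation}
By \cite{ALPT}, with probability at least $0.99$, the empirical mean $m'$ and covariance $\Sigma'$ of $Cd$ samples satisfy
\begin{equation}\label{alpt}
|\Sigma^{-1/2}(m'-m)|\leq1/4,\qquad\Sigma/2\preceq\Sigma'\preceq2\Sigma .
\end{equation}
On this event $2\Sigma'^{-1/2}(K-m')\in\mathcal K_{5d}$. We estimate this body in total variation from the remaining samples, map the estimate back, and apply Lemma \ref{lip}.
\qed

\begin{remark}
\emph{For polynomial $n$, Theorem \ref{main} hides a correlation of $1-O(d^{-1}\log d)$. This is optimal up to the power of $d$: for all convex bodies, $Cd$ samples separate conditional independence from $\rho\geq1-cd^{-4}$.}

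\emph{To see this, let $\alpha$ be the inverse of the upper left $2\times2$ block of $\Sigma^{-1}$. It is the covariance of the residual of $U$ after linear regression on $Z$, so $\EE\Cov(K_Z)\preceq\alpha$. By Markov's inequality, $\Cov(K_Z)\preceq16\alpha$ with probability at least $7/8$. Also, with probability at least $7/8$, the point $(U,Z)$ lies in $m+(1-\frac1{8d})(K-m)$. In that case (\ref{kls}) shows that $K_Z$ contains a translate of $\frac1{8d}\alpha^{1/2}B_2$, so $\Cov(K_Z)\succeq cd^{-2}\alpha$.}

\emph{For a positive definite $2\times2$ matrix $\beta$, put}
$$
\psi(\beta)=1-\frac{\beta_{1,2}^2}{\beta_{1,1}\beta_{2,2}}=\min_{a\in\RR}\frac{\langle\beta(e_1-ae_2),e_1-ae_2\rangle}{\beta_{1,1}} .
$$
\emph{With probability at least $3/4$, the numbers $1-\cor(K_Z)^2$ and $\psi(\alpha)$ then agree up to a factor $Cd^2$. Conditional independence therefore forces $\psi(\alpha)\geq cd^{-2}$, whereas $\rho\geq1-\delta$ forces $\psi(\alpha)\leq Cd^2\delta$ by Markov's inequality. By (\ref{alpt}), the empirical inverse covariance matrix determines $\psi(\alpha)$ up to a factor of $4$.}
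\end{remark}

\begin{remark}
\emph{We have not identified the constant in the exponent of Corollary \ref{tight}. For subexponential $n$, we do not prove upper bounds matching the rates $1-C(\log n)/d$ of Theorem \ref{main} and $d/\log n$ of Theorem \ref{entropy}.}
\end{remark}

\end{document}
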